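# An exponential separation between gradient sampling and adaptive gradient sampling

Claude

*Autonomous unpublished manuscript*

The gradient sampling (GS) algorithm discards its gradients after every iteration, whereas the adaptive variant (AGS) of Curtis and Que reuses them. We prove that reuse can save an exponential factor in gradient evaluations.

Consider any non-degenerate global minimizer of a finite minimax problem with $n$ variables and $N\le n$ active functions. From most nearby starting points, GS with the Euclidean metric, small sampling radii and $p$ samples per iteration is likely to stall for at least of order $\exp(Ne^{-p/N})$ iterations. This is exponential in $n$ when $p=O(n)$ and $N$ is proportional to $n$. In contrast, AGS with one new sample per iteration and $p\ge 2N$ stored points converges locally at a linear rate, with an expected cost per digit that is polynomial in $n$, $p$ and the problem and algorithm constants. This requires Hessian approximations that dominate the curvature, a backtracking factor close to one, and small perturbations at non-differentiable points.

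We also determine the order of the memory needed for a polynomial number of gradient evaluations to suffice on all Lipschitz functions, for methods with a sufficient decrease condition and a fixed sampling radius. Function evaluations in line searches are not counted.

**Keywords:** non-smooth optimization; gradient sampling; minimax problems; linear convergence; lower bounds; line search methods

**AMS Subject Classifications:** 65K05; 90C26; 90C47; 90C60

## 1. Introduction

The gradient sampling (GS) algorithm of Burke, Lewis and Overton [3] minimizes a locally Lipschitz function $f:\mathbb R^n\to\mathbb R$ by moving against the shortest vector in the convex hull of gradients sampled near the iterate. It draws $p\ge n+1$ new points per iteration, a number that comes from Carathéodory's theorem, and $p=2n$ is customary. The adaptive algorithm (AGS) of Curtis and Que [4] draws only $\bar p$ new points and fills the rest of its sample set with points from earlier iterations.

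The two algorithms have the same asymptotic guarantees [2,4,10]. AGS does much better in the experiments of [4], and the natural explanation is that its iterations are cheaper by the factor $p/\bar p$. The complexity theory developed since then [5,12,16] concerns other methods and does not compare the two.

Our purpose is to make this comparison. Three questions arise.

1. Carathéodory's theorem says that $n+1$ well-chosen gradients suffice. How long must GS wait for them, and can it make progress in the meantime?
2. Does reuse save only the factor $p/\bar p$?
3. Can additional random samples replace memory? If not, how much memory is needed?

We answer (1) and (2) near every non-degenerate global solution of a finite minimax problem with $N\le n$ active functions. A descent method is confined near its starting point until its sample set represents all $N$ functions. GS must collect them in a single batch, which has probability $O(\exp(-Ne^{-p/N}))$ whatever the sampling distribution (Theorem 4.1). AGS also stores its former *iterates*. A sufficiently fine backtracking search makes each short step end where a missing function is active, so AGS collects the functions one at a time and converges linearly (Theorem 4.2). For $f(x)=\max_i x_i+\frac12\|x\|^2$ and suitable common parameters, changing only $\bar p$ from $2n$ to $1$ reduces the local cost from $\Omega(e^{n/8})$ to a polynomial in $n$ per digit (Corollary 4.3).

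We answer (3) in the worst case, for Lipschitz constant $L$, stationarity tolerance $\tau$ and a fixed sampling radius. A method that combines fewer than a small multiple of $\min\{n,L^2/\tau^2\}$ deliberately chosen gradients needs exponentially many uniform samples, even on a convex function (Theorem 5.1). This affects AGS itself with the choice $\bar p=n/10$ used in [4] (Corollary 5.2). Memory of the same order suffices for a polynomial bound on all Lipschitz functions, using a restarted variant that evaluates gradients only at its iterates (Theorem 5.3).

Section 2 states the algorithm, and Section 3 studies sample sets near a minimax solution. The separation is proved in Section 4 and the memory threshold in Section 5. Section 6 lists what remains open. We measure cost in gradient evaluations, as [4] does.

The closest earlier analysis is that of Helou, Santos and Simões [9], who obtain linear decrease for GS on minimax problems along those iterations whose samples are good. Gebken [7] gives an example in which $2n$ random samples are very unlikely to detect approximate stationarity. Asl and Overton [1] show how sufficient decrease traps the gradient method on a non-smooth convex function. Linear or nearly linear rates for minimax problems are known for other algorithms [6,8,11,17], and error bounds of the kind in Lemma 3.4 are studied in [11,13]. The new point in Theorem 4.2 is that AGS has such a rate with its own rule for updating the sample set. The order of the bound in Theorem 5.3, and the recursion used to prove it, are due to Zhang *et al.* [16] and Davis *et al.* [5]. The restarts follow Wolfe [15]. Our addition there is a line search that removes the need for gradients away from the iterates.

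## 2. Algorithm description

Let $f$ be locally Lipschitz and let $\mathcal D$ be the set on which it is differentiable. Write $\mathbb B_\epsilon(x)$ for the closed Euclidean ball of radius $\epsilon$ about $x$. A point $x$ is *$(\epsilon,\tau)$-stationary* if the convex hull of the Clarke subdifferentials over $\mathbb B_\epsilon(x)$ contains a vector of norm at most $\tau$.

Given a finite set $X_k\subset\mathcal D$ and a symmetric matrix $H_k\succ0$, define
$$
g_k:=\arg\min\{g^TH_k^{-1}g: g\in\operatorname{conv}\nabla f(X_k)\},\qquad d_k:=-H_k^{-1}g_k,\qquad q_k:=d_k^TH_kd_k. \tag{1}
$$
The line search uses the condition
$$
f(x_k+\alpha d_k)<f(x_k)-\eta\alpha q_k. \tag{2}
$$

**Algorithm 2.1** (AGS [4]). Choose integers $p\ge n+1$, $1\le\bar p\le p$ and $u\ge0$, constants $\psi,\eta,\kappa\in(0,1)$ and $\nu,\epsilon_0>0$, and a point $x_0\in\mathcal D$. Set $X_{-1}=\emptyset$. For $k=0,1,\dots$:

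1. *Prune* from $X_{k-1}$ the points outside $\mathbb B_{\epsilon_k}(x_k)$. Add $x_k$ and $\bar p$ independent uniform points of this ball. While more than $p$ points other than $x_k$ remain, *discard* the oldest of them. Call the result $X_k$, and call it *full* if it has $p+1$ points.
2. Choose $H_k$ and compute (1).
3. If $\min\{\|d_k\|^2,q_k\}\le\nu\epsilon_k^2$, set $x_{k+1}=x_k$ and $\epsilon_{k+1}=\psi\epsilon_k$, and begin the next iteration.
4. Let $\alpha_k$ be the first of $1,\kappa,\kappa^2,\dots$ that satisfies (2). If $X_k$ is not full, try only $1,\dots,\kappa^u$, and set $\alpha_k=0$ if all of them fail.
5. Set $\epsilon_{k+1}=\epsilon_k$ and $x_{k+1}=x_k+\alpha_kd_k+b_k$. Here $b_k=0$ if $x_k+\alpha_kd_k\in\mathcal D$. Otherwise, choose $b_k$ with $\|b_k\|\le\min\{\alpha_k,\epsilon_k\}\|d_k\|$ so that $x_{k+1}\in\mathcal D$ and $f(x_{k+1})\le f(x_k)-\eta\alpha_kq_k$.

We have made (2) strict so that arbitrarily small perturbations $b_k$ exist. GS is the case $\bar p=p$, in which $X_k$ consists of $x_k$ and $p$ new points. We write $u=\infty$ for the version in which no line search is truncated. The following assumption is the one made in [4].

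**Assumption 2.2** *There exist $\bar\xi\ge\underline\xi>0$ such that $\underline\xi I\preceq H_k\preceq\bar\xi I$ for all $k$.*

The optimality condition for (1) is
$$
v^Td_k\le-q_k\quad\text{for all }v\in\operatorname{conv}\nabla f(X_k). \tag{3}
$$
Since $q_k\ge\underline\xi\|d_k\|^2$ and $q_k\ge\|g_k\|^2/\bar\xi$, we also have
$$
q_k\ge\chi\|g_k\|\|d_k\|,\qquad \chi:=(\underline\xi/\bar\xi)^{1/2}. \tag{4}
$$
A step has length at most $2\alpha_k\|d_k\|$. Hence, with $\bar\eta:=\eta\chi/2$, every iteration satisfies
$$
f(x_{k+1})\le f(x_k)-\bar\eta\,\operatorname{dist}\bigl(0,\operatorname{conv}\nabla f(X_k)\bigr)\,\|x_{k+1}-x_k\|. \tag{5}
$$
Inequalities of this form drive the convergence proofs in [4,10]. Our lower bounds are stated for any method that satisfies (5) with some $\bar\eta\in(0,1]$.

## 3. Sample sets near a minimax solution

In this section and the next, we work under the standard non-degeneracy conditions.

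**Assumption 3.1** *The point $x_*$ is a global minimizer of $f$, with value $f_*$. On an open neighbourhood of $x_*$ we have $f=\max_{1\le i\le N}f_i$, where $N\ge2$, each $f_i$ is twice continuously differentiable, and $f_i(x_*)=f_*$. The gradients $\nabla f_i(x_*)$ are affinely independent, and $\sum_i\lambda_i\nabla f_i(x_*)=0$ for positive weights $\lambda_i$ that sum to one. The matrix $\sum_i\lambda_i\nabla^2f_i(x_*)$ is positive definite on*
$$
\mathcal U:=\{v:\nabla f_i(x_*)^Tv=0\text{ for all }i\}.
$$

The subspace $\mathcal U$ has dimension $n-N+1$. We write $\Pi$ for the orthogonal projection onto it. The first lemma fixes the problem constants.

**Lemma 3.2** *There are positive constants $L,\beta,\gamma,\sigma,\Lambda$ and $\rho\le\min\{1,\sigma\gamma/(4\Lambda\beta)\}$, and a twice continuously differentiable function $A$, such that $\mathcal N:=\mathbb B_\rho(x_*)$ lies in the above neighbourhood and the following hold.*

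(a) *On $\mathcal N$, each $\nabla f_i$ has norm at most $L$ and is $\beta$-Lipschitz.*

(b) *A convex combination of vectors $\nabla f_i(y)$ with $y\in\mathcal N$ has norm at least $\gamma$ if some index $i$ does not occur in it.*

(c) *If $x\in\mathcal N$ and $\sum_i\theta_i=0$, then $\|\sum_i\theta_i\nabla f_i(x)\|\ge\gamma\|\theta\|_1$.*

(d) *$A(x_*)=f_*$ and $\nabla A(x_*)=0$. For $x\in\mathcal N$, we have $\sigma I\preceq\nabla^2A(x)\preceq\Lambda I$ and $\nabla A(x)\in\operatorname{conv}\{\nabla f_i(x)\}_i$.*

*Proof* Part (a) holds on any small ball. By affine independence, $\lambda$ is the only vector of convex weights that represents the origin. As $\lambda>0$, every facet of the simplex $\operatorname{conv}\{\nabla f_i(x_*)\}_i$ has positive distance from the origin. Thus (b) and (c) hold at $x_*$ for some $\gamma>0$, and they persist nearby after $\gamma$ is halved.

For (d), let $A:=c^{-1}\log\sum_i\lambda_ie^{cf_i}$ with $c>0$. Its gradient is a convex combination of the $\nabla f_i$, with weights $\lambda$ at $x_*$, and
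$$
\nabla^2A(x_*)=\sum_i\lambda_i\nabla^2f_i(x_*)+c\sum_i\lambda_i\nabla f_i(x_*)\nabla f_i(x_*)^T .
$$
The second sum is positive semidefinite with null space $\mathcal U$, so the whole matrix is positive definite for large $c$. It remains to take $\rho$ small enough. ■

Note that $\gamma\le L$. By (c), the gradients $\nabla f_i(y)$ are distinct for $y\in\mathcal N$. Hence exactly one $f_i$ is active at each $y\in\mathcal N\cap\mathcal D$, and we call its index the *label* of $y$. A set $X\subset\mathcal N\cap\mathcal D$ is *complete* if all $N$ labels occur in it. By (b),
$$
\operatorname{dist}\bigl(0,\operatorname{conv}\nabla f(X)\bigr)\ge\gamma\quad\text{if $X$ is incomplete.} \tag{6}
$$

Independent sampling rarely produces a complete set. The argument is the usual Poisson comparison for the coupon collector's problem.

**Lemma 3.3** *Let $X\subset\mathcal N\cap\mathcal D$ consist of at most $M$ fixed points and $p$ independent points with an arbitrary common distribution. Then $X$ is complete with probability at most*
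$$
\omega:=2\exp\bigl(M-Ne^{-p/N}\bigr). \tag{7}
$$

*Proof* Let $\mathcal J$ be the set of labels of the fixed points, and let $a_i$ be the probability that a draw has label $i$. The probability $F(m)$ that $m$ draws include all labels outside $\mathcal J$ is non-decreasing in $m$.

Let $Z$ be Poisson with mean $p$. As $p$ is an integer, it is a median of $Z$, and so $F(p)\le2\,\mathbb EF(Z)$. In $Z$ draws, the label counts are independent Poisson variables with means $pa_i$. Therefore
$$
\mathbb EF(Z)=\prod_{i\notin\mathcal J}(1-e^{-pa_i})\le\exp\Bigl(M-\sum_{i=1}^Ne^{-pa_i}\Bigr).
$$
Jensen's inequality gives $\sum_ie^{-pa_i}\ge Ne^{-p/N}$. ■

A complete set with a short convex combination of gradients locates the solution.

**Lemma 3.4** *Suppose that $X\subset\mathbb B_\epsilon(x)\subset\mathcal N$ is complete and $g\in\operatorname{conv}\nabla f(X)$. Then*
$$
\|x-x_*\|\le\frac4\sigma\max\Bigl\{\|g\|+\beta\epsilon,\ \frac{\Lambda L\epsilon}{\gamma}\Bigr\}.
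$$

*Proof* Put $r:=\|x-x_*\|$ and $t:=\|g\|+\beta\epsilon$, and suppose that $t<\sigma r/4$. Grouping the weights of $g$ by label gives convex weights $\pi$ with $\|\sum_i\pi_i\nabla f_i(x)\|\le t$. Write $\nabla A(x)=\sum_i(\pi_i+\theta_i)\nabla f_i(x)$ with $\sum_i\theta_i=0$. Lemma 3.2(c) yields $\gamma\|\theta\|_1\le\Lambda r+t\le2\Lambda r$.

Each $f_i$ is active somewhere in $\mathbb B_\epsilon(x)$, so $f(x)-2L\epsilon\le f_i(x)\le f(x)$. Moreover, $\nabla f_i(x)^T(x-x_*)$ differs from $f_i(x)-f_*$ by at most $\beta r^2/2$. These $N$ inner products therefore lie within $L\epsilon+\beta r^2/2$ of a common value, and
$$
\sigma r^2\le\nabla A(x)^T(x-x_*)\le tr+\frac{2\Lambda r}{\gamma}\Bigl(L\epsilon+\frac{\beta r^2}2\Bigr)\le\frac{\sigma r^2}2+\frac{2\Lambda L\epsilon r}{\gamma}.
$$
The last step uses $r\le\rho\le\sigma\gamma/(4\Lambda\beta)$. Thus $r\le4\Lambda L\epsilon/(\sigma\gamma)$. ■

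## 4. Local convergence analysis

Assumption 3.1 is in force throughout this section. We state the two sides of the separation first. The lower bound includes GS as the case $M=1$.

**Theorem 4.1** *Let $N\le n$ and consider a method satisfying (5). Suppose that each $X_k\subset\mathbb B_{\epsilon_0}(x_k)\cap\mathcal D$ consists of at most $M$ chosen points and $p$ points then drawn independently from a common distribution. The chosen points and the distribution may depend arbitrarily on the past. Put $\ell_0:=L/(\bar\eta\gamma)$, and suppose that $\|x_0-x_*\|\le\epsilon_0\le\rho/(2+\ell_0)$. Then, for every $K$, the following hold for all $k\le K$ with probability at least $1-K\omega$.*

(a) *$\|x_k-x_0\|\le(f(x_0)-f_*)/(\bar\eta\gamma)$.*

(b) *If the steps have the form $-t_jg_j+b_j$, with $t_j\ge0$, $g_j\in\operatorname{conv}\nabla f(X_j)$ and $\sum_j\|b_j\|\le\epsilon_0^2$, then*
$$
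\|x_k-x_*\|\ge\|\Pi(x_0-x_*)\|-\Bigl(1+\frac{\beta(2+\ell_0)^2}{\gamma}\Bigr)\epsilon_0^2. \tag{8}
$$

Part (b) applies when each $H_k$ is a multiple of $I$ and the perturbations are small. Since $\mathcal U\ne\{0\}$, the right-hand side of (8) exceeds $\frac12\|\Pi(x_0-x_*)\|$ on a fraction of $\mathbb B_{\epsilon_0}(x_*)$ that tends to one as $\epsilon_0\to0$.

Part (a) applies to all metrics satisfying Assumption 2.2. It shows that the distance to $x_*$ is not halved if $f(x_0)-f_*<\frac12\bar\eta\gamma\|x_0-x_*\|$. This open set contains all points of $x_*+\mathcal U$ that are close to, and distinct from, $x_*$.

For the upper bound, we impose the conditions
$$
p\ge(\bar p+1)N, \tag{9a}
$$
$$
(1-\eta)\underline\xi\ge\beta\bigl(\tfrac12+\nu^{-1/2}\bigr), \tag{9b}
$$
$$
\kappa^{-1}-1\le(1-\eta)\chi\gamma/(4L), \tag{9c}
$$
$$
\|b_k\|\le\eta(1-\eta)\alpha_kq_k/(16L)\quad\text{in step 5}. \tag{9d}
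$$
If $N\le n$, then (9a) holds for $\bar p=1$ and $p=2n$.

**Theorem 4.2** *Suppose that Algorithm 2.1 satisfies Assumption 2.2 and (9). There are positive constants $\bar\epsilon$, $R_1$ and $C$ such that, if $\|x_0-x_*\|\le\epsilon_0\le\bar\epsilon$, then the following hold.*

(a) *With probability one, $\|x_k-x_*\|\le R_1\epsilon_k$ for all $k$.*

(b) *For every $J\ge1$, the expected number of gradient evaluations until $\epsilon_k=\psi^J\epsilon_0$ is at most $Cnp^2J$.*

(c) *If $u=\infty$, this number is at most $C\bar pNJ$ with probability one.*

*The quantities $1/\bar\epsilon$, $R_1$ and $C$ are bounded by a universal polynomial in the constants of Lemma 3.2, the numbers $\underline\xi,\bar\xi,\eta,1-\eta,\psi,\nu$, and the reciprocals of all of these.*

The problem constants are polynomial in $n$ for the following standard test function.

**Corollary 4.3** *Let $n\ge2$ and $f(x)=\max_ix_i+\frac12\|x\|^2$. Run Algorithm 2.1 with $p=2n$, $H_k=3I$, $\eta=\psi=\frac12$, $\nu=1$, $\kappa=32n/(32n+1)$ and any $u$, using perturbations that satisfy (9d) with $L=2$ and $\sum_k\|b_k\|\le\epsilon_0^2$. There is an absolute constant $c$ such that the following hold whenever*
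$$
\epsilon_0/n\le\|\Pi(x_0-x_*)\|\le\|x_0-x_*\|\le\epsilon_0\le n^{-c}.
$$

(a) *If $\bar p=2n$, then $\|x_k-x_*\|\ge\epsilon_0/(2n)$ for all $k\le K$ with probability at least $1-6Ke^{-n/8}$.*

(b) *If $\bar p=1$, then for every $\delta\in(0,\epsilon_0]$ the expected number of gradient evaluations until $\|x_k-x_*\|\le\delta$ is at most $n^c\log(2\epsilon_0/\delta)$.*

*Proof* Here $N=n$, every coordinate of $x_*$ is $-1/n$, and $\nabla f_i(y)=e_i+x_*+(y-x_*)$, where $e_i$ is the $i$th coordinate vector. A convex combination that omits index $j$ has $j$th coordinate at most $-1/n+\rho$. Also, $\|\sum_i\theta_i\nabla f_i(x)\|=\|\theta\|$ when $\sum_i\theta_i=0$.

Lemma 3.2 therefore holds with $A=\frac1n\sum_if_i$, $L=2$, $\beta=\sigma=\Lambda=1$, $\gamma=1/(2n)$ and $\rho=1/(8n)$. Conditions (9b) and (9c) hold, and $\omega\le6e^{-n/8}$ for $M=1$. Apply Theorems 4.1(b) and 4.2. ■

We now prove the lower bound.

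*Proof of Theorem 4.1* Suppose that $X_0,\dots,X_{k-1}$ lie in $\mathcal N$ and are incomplete. Summing (5) and using (6), we find
$$
\sum_{j<k}\|x_{j+1}-x_j\|\le\frac{f(x_0)-f_*}{\bar\eta\gamma}\le\ell_0\epsilon_0. \tag{10}
$$
Consequently, $X_k$ lies within $(2+\ell_0)\epsilon_0\le\rho$ of $x_*$. By Lemma 3.3, its conditional probability of being complete is at most $\omega$. With probability at least $1-K\omega$, the sets $X_0,\dots,X_{K-1}$ are thus all incomplete, and (10) gives (a).

On this event, $\|g_j\|\ge\gamma$ for $j<K$. Since $\Pi\nabla f_i(x_*)=0$ for all $i$, we also have $\|\Pi g_j\|\le\beta(2+\ell_0)\epsilon_0$. By (10), $\sum_{j<k}t_j\|g_j\|\le\ell_0\epsilon_0+\epsilon_0^2\le(2+\ell_0)\epsilon_0$. It follows that
$$
\|\Pi(x_k-x_0)\|\le\frac{\beta(2+\ell_0)^2\epsilon_0^2}{\gamma}+\epsilon_0^2,
$$
which gives (8). ■

The rest of the section assumes the hypotheses of Theorem 4.2. All random points lie in $\mathcal D$ with probability one, and we work on this event. Define
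$$
T:=\bar\xi\sqrt{\frac{\nu}{\min\{1,\underline\xi\}}},\qquad R:=\frac4{\sigma\psi}\max\Bigl\{T+\beta,\frac{\Lambda L}\gamma\Bigr\},\qquad \ell:=\frac{LR}{\bar\eta\gamma},\qquad R_1:=\frac\Lambda\sigma(R+\ell),
$$
$$
P:=\ell+\frac{4\Lambda R_1^2}{\eta\underline\xi\sqrt\nu},\qquad \bar\epsilon:=\min\Bigl\{\frac\rho{9R_1},\ \frac\gamma{2T},\ \frac{(1-\eta)\chi\gamma}{8\beta}\Bigr\}.
$$
Each of $R,\ell,R_1,P$ is at least one.

If step 3 reduces the radius, then $\|g_k\|\le\bar\xi\|d_k\|\le T\epsilon_k$. Otherwise $\|d_k\|>\sqrt\nu\,\epsilon_k$, and the line search terminates because (3) holds for $v=\nabla f(x_k)$. When $X_k\subset\mathcal N$, inequality (3) also gives $q_k\le L\|d_k\|$, so that (9d) implies
$$
\tfrac12\alpha_k\|d_k\|\le\|x_{k+1}-x_k\|\le2\alpha_k\|d_k\|. \tag{11}
$$

We first show that a complete set produces a unit step that decreases the smooth function $A$.

**Lemma 4.4** *Suppose that $\|x_k-x_*\|\le R_1\epsilon_k$, that $X_k$ is complete, and that step 4 is reached. Then $\alpha_k=1$, $x_{k+1}\in\mathcal N$, and*
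$$
A(x_{k+1})\le A(x_k)-\tfrac14\eta\underline\xi\sqrt\nu\,\epsilon_k\|x_{k+1}-x_k\|.
$$

*Proof* For each $i$, choose $y_i\in X_k$ with label $i$. The vector $\sum_i\lambda_i\nabla f_i(y_i)$ has norm at most $\beta(R_1+1)\epsilon_k$. Using it in (3), together with $\underline\xi\ge\beta/2$, gives $\|d_k\|\le2(R_1+1)\epsilon_k$. Hence both $x_k+d_k$ and $x_{k+1}$ lie within $9R_1\epsilon_k\le\rho$ of $x_*$.

For $s\in[0,1]$ and every $i$, (3) gives
$$
\nabla f_i(x_k+sd_k)^Td_k\le-q_k+\beta(\epsilon_k+s\|d_k\|)\|d_k\|.
$$
The same bound holds for $\nabla A$ by Lemma 3.2(d). We integrate over $s$ and use $\epsilon_k<\|d_k\|/\sqrt\nu$ and (9b). This shows that $A$ and all the $f_i$ decrease by more than $\eta q_k$ between $x_k$ and $x_k+d_k$. In particular, $\alpha_k=1$.

The perturbation changes $A$ by at most $L\|b_k\|\le\eta q_k/2$. Finally, $q_k\ge\underline\xi\sqrt\nu\,\epsilon_k\|d_k\|$, and (11) completes the proof. ■

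If the set is incomplete and the step is short, the line search finds a missing function.

**Lemma 4.5** *Suppose that $\|x_k-x_*\|\le R_1\epsilon_k$, that $X_k$ is incomplete, and that step 4 returns $\alpha_k\in(0,1)$ with $\alpha_k\|d_k\|\le\epsilon_k$. Then the label of $x_{k+1}$ does not occur in $X_k$.*

*Proof* Put $z:=x_k+\alpha_kd_k$. All points considered below lie in $\mathbb B_{2\epsilon_k}(x_k)\subset\mathcal N$. By (4) and (6), $\|d_k\|\le q_k/(\chi\gamma)$. The trial value $\alpha_k/\kappa$ was rejected, so
$$
\begin{aligned}
f(z)&\ge f(x_k)-\kappa^{-1}\eta\alpha_kq_k-(\kappa^{-1}-1)L\alpha_k\|d_k\|\\
&\ge f(x_k)-\Bigl(\eta+\frac{2L(\kappa^{-1}-1)}{\chi\gamma}\Bigr)\alpha_kq_k
\ \ge\ f(x_k)-\Bigl(1-\frac{1-\eta}2\Bigr)\alpha_kq_k .
\end{aligned}
$$
Here we used $\eta\le L/(\chi\gamma)$ and (9c). If label $i$ occurs in $X_k$, then (3) and $\epsilon_k\le\bar\epsilon$ give
$$
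f_i(z)\le f_i(x_k)-\alpha_kq_k+2\beta\epsilon_k\alpha_k\|d_k\|\le f(x_k)-\Bigl(1-\frac{1-\eta}4\Bigr)\alpha_kq_k.
$$
Thus $f(z)-f_i(z)\ge(1-\eta)\alpha_kq_k/4>2L\|b_k\|$, and $f_i$ is not active at $x_{k+1}=z+b_k$. ■

Call a maximal run of iterations with the same radius a *phase*. The next lemma bounds the distance travelled during a phase, for every outcome of the sampling.

**Lemma 4.6** *In a phase with radius $\epsilon$, every iterate lies within $R_1\epsilon$ of $x_*$, and the steps have total length at most $P\epsilon$.*

*Proof* Suppose that the phase starts within $R\epsilon$ of $x_*$, as the first phase does. On $\mathcal N$, the function $h:=(A-f_*)^{1/2}$ satisfies
$$
\sqrt{\sigma/2}\,\|x-x_*\|\le h(x)\le\sqrt{\Lambda/2}\,\|x-x_*\|.
$$
It is Lipschitz with constant $\Lambda/\sqrt{2\sigma}$, because $\|\nabla A(x)\|\le\Lambda\|x-x_*\|$.

Assume inductively that the iterates of the phase up to $x_k$ lie within $R_1\epsilon$ of $x_*$. By (5) and (6), the steps taken with incomplete sets, up to and including iteration $k$, have total length at most $LR\epsilon/(\bar\eta\gamma)=\ell\epsilon$. Steps taken with complete sets do not increase $h$, by Lemma 4.4. In either case $x_{k+1}\in\mathcal N$, and so
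$$
h(x_{k+1})\le\frac{\Lambda}{\sqrt{2\sigma}}(R+\ell)\epsilon .
$$
This gives $\|x_{k+1}-x_*\|\le R_1\epsilon$ and completes the induction.

At the start of the phase, $A-f_*\le\Lambda R^2\epsilon^2/2$. Steps with incomplete sets increase $A$ by at most $\Lambda R_1\ell\epsilon^2$ in total. Since $A\ge f_*$ on $\mathcal N$, steps with complete sets decrease $A$ by at most $\Lambda R_1^2\epsilon^2$ in total. By Lemma 4.4, their total length is at most $(P-\ell)\epsilon$.

If the phase ends at iteration $k$, then $\|g_k\|\le T\epsilon<\gamma$, so $X_k$ is complete. Lemma 3.4 gives $\|x_k-x_*\|\le R\psi\epsilon$. This is the starting condition for the next phase. ■

We can now prove the upper bound.

*Proof of Theorem 4.2* Part (a) follows from Lemma 4.6. For (b), put $m:=\lceil p/\bar p\rceil$ and divide the iterations into consecutive blocks of length $m+N$. A block draws $\bar p(m+N)\le3p$ random points. Call it *good* if each of these points lies within $(1-1/(6np))\epsilon_k$ of the iterate about which it was drawn. Conditionally on the past, a block is good with probability at least
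$$
\bigl(1-1/(6np)\bigr)^{3np}\ge\tfrac12 .
$$

We claim that a good block with constant radius $\epsilon$ and no radius reduction has total step length at least
$$
\delta:=\min\{1,\sqrt\nu\}\,\epsilon/(6np).
$$
Suppose otherwise, and let the block begin at iteration $j$. None of its iterates or random points is pruned during the block.

First, $X_k$ is full at every iteration $k\ge j+m-1$ of the block. Indeed, at least $p$ points have been drawn in the block by then. If none has been discarded, they are all present. If one has been discarded, then so have all older points other than the current iterate. From that iteration onwards, the set is full and contains no point that is pruned during the block.

Now consider the last $N+1$ iterations of the block, $k=j+m-1,\dots,j+m+N-1$. Their line searches are not truncated, so $\alpha_k>0$. By (11), a unit step would be longer than $\sqrt\nu\,\epsilon/2\ge\delta$. Hence $\alpha_k<1$, and $X_k$ is incomplete by Lemma 4.4. Also, $\alpha_k\|d_k\|<2\delta\le\epsilon$. Lemma 4.5 shows that the label of $x_{k+1}$ does not occur in $X_k$.

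At most $N(\bar p+1)\le p$ points enter the set during the last $N$ iterations of the block, so none of them is discarded within the block. The iterates $x_{j+m},\dots,x_{j+m+N-1}$ therefore have distinct labels and all belong to $X_{j+m+N-1}$. That set is then complete, a contradiction. This proves the claim.

By Lemma 4.6, a phase contains at most $P\epsilon/\delta$ good blocks without a radius reduction. Put
$$
S:=\bigl\lfloor 6npP/\min\{1,\sqrt\nu\}\bigr\rfloor+1 .
$$
After $JS$ good blocks, at least $J$ reductions have occurred. The expected number of blocks needed is at most $2JS$, and each block uses at most $(\bar p+1)(m+N)\le6p$ gradient evaluations. This proves (b) with $C=84P/\min\{1,\sqrt\nu\}$.

If $u=\infty$, the sets need not be full. The argument for the last $N+1$ iterations then applies to any $N+1$ consecutive iterations without a radius reduction, with $\delta=\min\{1,\sqrt\nu\}\epsilon/2$. A phase thus has at most $(N+1)(2P/\min\{1,\sqrt\nu\}+1)$ iterations, which proves (c). ■

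## 5. Memory requirements

Theorem 4.1 is uninformative once $p\ge N\log N$, which might suggest that larger samples can replace memory. We now drop Assumption 3.1 and show that, for a fixed sampling radius, they cannot. For fixed sufficient decrease constants, the two theorems below locate the memory threshold at $\Theta(\min\{n,L^2/\tau^2\})$.

### 5.1 *A lower bound for arbitrary sample sizes*

**Theorem 5.1** *Let $L,\epsilon,\tau>0$ and $\bar\eta\in(0,1]$, and let $M$ be an integer with*
$$
1\le M\le\min\Bigl\{\frac n{1000},\ \Bigl(\frac{\bar\eta L}{500\tau}\Bigr)^2\Bigr\}.
$$
*There are a convex $L$-Lipschitz function $f$ and a ball of starting points with $f(x_0)-\min f\le5\epsilon\tau$ for which the following holds. Consider any method satisfying (5) in which $X_k$ consists of at most $M$ arbitrary points of $\mathcal D$ and any number of points drawn uniformly from balls $\mathbb B_\epsilon(x_j)$ with $j\le k$. For every $S$, with probability at least $1-2Se^{-n/100}$, no iterate computed before the $(S+1)$st draw is $(\epsilon,\tau)$-stationary.*

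*Proof* Put $m:=2M+2$, write $x=(s,z,y)\in\mathbb R\times\mathbb R^m\times\mathbb R^{n-m-1}$, and define
$$
f(x):=2\tau|s|+\frac L2\Bigl(\max\{z_1+\|y\|,z_2,\dots,z_m\}-\frac1m\sum_{i=1}^mz_i\Bigr).
$$
This function is convex with minimum zero. It is $L$-Lipschitz because $\tau\le L/500$. Let $x_0$ lie within $\epsilon\tau/L$ of $\hat x:=(2\epsilon,0,0)$, so that $f(x_0)\le5\epsilon\tau$.

Write a random point as $x_j+\epsilon w$, with $w$ uniform in the unit ball, and let $w'$ denote the first $m+1$ coordinates of $w$. Call the draw *typical* if $\|w\|\ge0.9$ and $\|w'\|\le0.4$.

For a unit vector $v$, the cap $\{v^Tw>0.2\}$ lies in a ball of radius $\sqrt{0.96}$, so it has probability at most $e^{-n/50}$. The unit sphere of $\mathbb R^{m+1}$ has a $\frac12$-net with at most $5^{m+1}$ points. If $\|w'\|>0.4$, then $v^Tw'>0.2$ for some $v$ in this net. As $m+1\le n/200$, a draw fails to be typical with probability at most
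$$
0.9^n+5^{m+1}e^{-n/50}\le2e^{-n/100}.
$$

We show by induction that the iterates stay within $\epsilon/20$ of $\hat x$ as long as all draws are typical. At a typical point drawn about such an iterate, $\|y\|\ge0.75\epsilon$ and $z_i-z_1\le0.45\sqrt2\,\epsilon<0.75\epsilon$. Only the first term of the maximum is active there.

Hence the $z$-part of any vector in $\operatorname{conv}\nabla f(X_k)$ has coordinates $\frac L2(\pi_i-1/m)$, where $\pi$ is a vector of convex weights with at most $M+1$ non-zero entries. Its norm is at least
$$
\frac L2\Bigl(\frac1{M+1}-\frac1m\Bigr)^{1/2}=\frac L{2\sqrt m}\ge\frac L{4\sqrt M}.
$$
Summing (5) gives
$$
\sum_{j\le k}\|x_{j+1}-x_j\|\le\frac{20\sqrt M\,\epsilon\tau}{\bar\eta L}\le\frac\epsilon{25}, \tag{12}
$$
which completes the induction. Throughout $\mathbb B_\epsilon(x_k)$ we then have $s>0$, so every subgradient there has first coordinate $2\tau$. Thus $x_k$ is not $(\epsilon,\tau)$-stationary. A union bound over the draws finishes the proof. ■

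In Algorithm 2.1, large batches of random points push the former iterates out of the sample set. This happens for the batch size used in the experiments of [4].

**Corollary 5.2** *Consider Algorithm 2.1 with $H_k=I$, $p=2n$ and $\bar p=n/10$, where $n\ge40000$ is a multiple of $10$. Put $\epsilon:=\epsilon_0$ and $\tau:=\sqrt\nu\,\epsilon$. There are a convex function with Lipschitz constant $O(n\tau/\eta)$ and a starting point with $f(x_0)-\min f\le5\epsilon\tau$ such that, with probability at least $1-Kne^{-n/100}$, none of $x_0,\dots,x_K$ is $(\epsilon,\tau)$-stationary.*

*Proof* Use the preceding construction with $M=40$, $\bar\eta=\eta/2$ and $L=320\sqrt M\,n\tau/\bar\eta$. The first bound in (12) becomes $\epsilon/(16n)$. While it holds, $\|d_k\|\ge2\tau$, so the radius is not reduced, and draws with $\|w\|\le1-1/(16n)$ are never pruned.

Each draw has this property independently with probability at least $15/16$. By Hoeffding's inequality, at least $2n=p$ of the $4n$ draws in $40$ consecutive iterations have it, except with probability at most $e^{-n}$. In that case all older points other than the current iterate have been removed, and $X_k$ contains at most $40$ iterates. The induction in Theorem 5.1 therefore goes through for $K$ iterations, except with probability at most $K(\frac n5e^{-n/100}+e^{-n})$. ■

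### 5.2 *A matching upper bound*

Let $f$ be any $L$-Lipschitz function that is bounded below. Fix $\epsilon>0$, $\tau\in(0,L]$ and $\eta\in(0,1)$, and put
$$
\zeta:=\frac{(1-\eta)\tau}{2L},\qquad K_0:=\Bigl\lceil\frac{32L^2}{(1-\eta)^2\tau^2}\Bigr\rceil .
$$
The following variant stores only iterates, keeps those needed to represent the current direction, and backtracks by random factors.

**Algorithm 5.1** Start from $x\in\mathcal D$ and run successive *epochs*. An epoch sets $X=\{x\}$ and repeats the following steps at most $K_0$ times.

1. Let $g$ be the shortest vector in $\operatorname{conv}\nabla f(X)$. If $\|g\|\le\tau$, return $x$. Otherwise, reduce $X$ to at most $n+1$ points such that $g$ remains in $\operatorname{conv}\nabla f(X)$.
2. Draw $v$ uniformly from $\mathbb B_\zeta(g/\|g\|)$, and define $\phi(t):=f(x-tv)-f(x)+\eta t\|g\|$.
3. Set $t=\epsilon/2$. While $\phi(t)\ge0$, replace $t$ by a uniform draw from $(0,t)$.
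4. Replace $x$ by $x-tv$ and add it to $X$. End the epoch if its accepted values of $t$ sum to at least $\epsilon/2$.

**Theorem 5.3** *Algorithm 5.1 satisfies (5) with $\bar\eta=\eta/2$ and uses at most $\min\{n+2,K_0\}$ gradients in each subproblem. With probability one, it returns an $(\epsilon,\tau)$-stationary point. Its expected number of gradient evaluations is at most*
$$
1+2K_0\Bigl(1+\frac{2(f(x_0)-\inf f)}{\eta\epsilon\tau}\Bigr).
$$

Step 3 is a one-sided form of the shrinkage procedure in Neal's slice sampler [14]. It evaluates no derivatives, yet it enforces a curvature condition in expectation.

**Lemma 5.4** *Let $\phi$ be Lipschitz on $[0,t_0]$, with $\phi(0)=0$, $\phi'(0)<0$ and $\phi(t_0)\ge0$. Draw $t_{j+1}$ uniformly from $(0,t_j)$, and let $t_*$ be the first $t_j$ with $\phi(t_j)<0$. Then $t_*$ exists with probability one, and $\mathbb E\,\phi'(t_*)=0$.*

*Proof* The sequence $t_j$ tends to zero with probability one, and $\phi$ is negative just to the right of zero. Thus $t_*$ exists. The function $\min\{\phi,0\}$ is Lipschitz with derivative $\phi'\mathbf 1_{\{\phi<0\}}$ almost everywhere. If $t_j$ has been rejected, then
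$$
\mathbb E\bigl[\phi'(t_{j+1})\mathbf 1_{\{\phi(t_{j+1})<0\}}\,\big|\,t_0,\dots,t_j\bigr]=\frac{\min\{\phi(t_j),0\}-\min\{\phi(0),0\}}{t_j}=0 .
$$
Since $\phi'$ is essentially bounded, we may sum over the index at which the search stops. ■

*Proof of Theorem 5.3* By the theorems of Rademacher and Fubini, for almost every $v$ we have $x-tv\in\mathcal D$ both for $t=\epsilon/2$ and for almost every $t$. All iterates therefore lie in $\mathcal D$ with probability one. Since $x\in X$ when $g$ is computed, $\nabla f(x)^Tg\ge\|g\|^2$. It follows that $\phi'(0)\le-(1-\eta)\|g\|+L\zeta<0$, so step 3 terminates.

As $\|v\|\le2$, inequality (5) holds with $\bar\eta=\eta/2$, and $X\subset\mathbb B_\epsilon(x)$ whenever step 1 is entered. A returned point is thus $(\epsilon,\tau)$-stationary. The bound on the size of the subproblems is immediate from steps 1 and 4.

Consider a line search that rejects $t=\epsilon/2$, and let $g^+$ be the gradient at the new iterate. Conditionally on the past and on $v$, Lemma 5.4 gives $\mathbb E[v^Tg^+]=\eta\|g\|$. Hence
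$$
\mathbb E[g^Tg^+]\le\eta\|g\|^2+L\zeta\|g\|\le\tfrac12(1+\eta)\|g\|^2 .
$$
Put $\theta:=(1-\eta)\|g\|^2/(8L^2)\in[0,1]$ and $c:=(1-\eta)^2/(16L^2)$. Then
$$
\mathbb E\|g+\theta(g^+-g)\|^2\le\|g\|^2-\theta(1-\eta)\|g\|^2+4\theta^2L^2=\|g\|^2-c\|g\|^4. \tag{13}
$$

Now condition on the start of an epoch. Let $Y_i$ be the value of $\|g\|^2$ in its $i$th line search, with $Y_i=0$ if that search does not take place. If the first trial of a search is accepted, the epoch ends. Otherwise, the next hull in the epoch, if there is one, contains both $g$ and $g^+$. Thus (13) and Jensen's inequality give $\mathbb EY_{i+1}\le\mathbb EY_i-c(\mathbb EY_i)^2$. Since $Y_1\le L^2\le1/c$, we obtain $\mathbb EY_i\le1/(ci)$. The epoch therefore reaches its $K_0$th line search with probability at most $1/(cK_0\tau^2)\le\frac12$.

With conditional probability at least $\frac12$, then, an epoch either returns or decreases $f$ by at least $\eta\epsilon\tau/2$. There can be at most $1+2(f(x_0)-\inf f)/(\eta\epsilon\tau)$ such epochs, and each epoch evaluates at most $K_0$ new gradients. The stated bound follows. ■

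The proof uses only the segment between $g$ and $g^+$. The same bound on gradient evaluations therefore holds if each subproblem contains just the newest gradient and the previous vector $g$, as in Wolfe's method [15]. Curtis and Que close their paper by asking whether previous search directions can help. In the worst case, one such direction does the work of the $\Theta(\min\{n,L^2/\tau^2\})$ individual gradients that Theorem 5.1 would otherwise require.

## 6. Conclusion

Reusing gradients does more than lower the cost of an iteration. Near a non-degenerate minimax solution with many active functions, GS with $O(n)$ samples waits for an exponentially unlikely batch. Under conditions (9), AGS assembles the same information from its own iterates and converges linearly. The analysis favours small batches $\bar p$, because large ones displace the iterates from memory.

Several questions remain open. Theorem 4.2 is local, and (9c) excludes the common choice $\kappa=\frac12$. Our upper bounds do not control the number of function evaluations in a line search. Theorem 5.3 concerns a modified algorithm, and we have no corresponding bound on general Lipschitz functions for the rule that discards the oldest points. Finally, Theorem 4.1 permits any choice of small radii but restricts the sample size, while Theorem 5.1 permits any sample size but fixes the radius. We do not know whether large samples combined with a different radius rule can make GS polynomial on convex functions.
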